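# Uniform sampling is minimax for deconvolution under a complete monotonicity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The right-hand side of a convolution equation is measured at points chosen in advance, with Gaussian errors that contain an independent component. The solution lies in an ellipsoid, and its convolution with a given function $h$ is to be estimated. Under monotonicity and complete monotonicity conditions on the spectra, we find the exact limit of the minimax risk over all estimators and all non-random designs of a given mean rate. The observation interval grows, while the noise level and the rate are fixed and arbitrary. The uniform grid with explicit linear filters attains the limit. In the periodic problem, the equidistant design minimizes the linear minimax risk for every sample size. The conditions cover Sobolev classes of every order $\beta>1/2$, observed directly or through a Lorentzian or one-sided exponential kernel.

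## 1. Introduction

Suppose that the right-hand side of a convolution equation with kernel $a$ can be measured at finitely many points $X=(t_1,\dots,t_n)$. We call $X$ a design. Its points are arbitrary non-random real numbers, possibly repeated. The data are

$$y_i=(a*x)(t_i)+\varepsilon(\xi(t_i)+\eta_i),\qquad \varepsilon>0. \tag{1.1}$$

Here $\xi$ is a centred stationary Gaussian process with spectral density $R$, possibly zero. The $\eta_i$ are standard Gaussian variables, independent of each other and of $\xi$.

Following Ermakov [1], we estimate $u=h*x$ under the *a priori* information

$$x\in Q_T=\{b*z:\ \|z\|^2\le 2P_0T,\ z=0\text{ outside }(-T,T)\},$$

where $P_0>0$ and $\|\cdot\|$ is the $L_2$-norm. The risk of an estimator $u^*$ is

$$\rho_T(u^*,X)=\sup_{x\in Q_T}\frac1{2T}\int_{-T}^T\mathsf E_x(u^*(t)-u(t))^2\,dt .$$

If about $2T/\Delta$ measurements are available, where should they be made, and what accuracy do they give?

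Ermakov found the limit of the minimax risk for continuous observation. For a grid of step $\Delta$ he gave upper and lower bounds, related to those of Golubev [2], and showed that they meet as $\Delta\to0$. The regression analogue [4] of Pinsker's theorem [3] also concerns dense sampling. In this regime aliasing disappears. At a fixed rate it contributes to the main term, and the risk depends on the fine arrangement of the points.

For a given design, minimax linear estimators are studied in [5, 6]. The joint dependence of the minimax risk on the sample size and the noise level is known up to constant factors [7]. Exact minimax errors for the interpolation of stationary processes from a given grid are found in [8, 9].

The closest results on the exact optimality of equidistant points concern a single linear functional. The rectangle rule is the best quadrature formula on periodic Sobolev classes [10] and on classes defined by variation diminishing kernels [11], although not on all convolution classes [12]. We prove such a theorem for the recovery of the whole function from noisy indirect data.

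The argument has three steps. First, a Blaschke product shows that a combination of $n$ samples which isolates one frequency within a band has at least as much aliasing as it has on the grid. Blaschke products are a classical tool in optimal quadrature (see [13]), and the passage to completely monotone weights follows the idea of universal optimality [14].

The second step is the main one. From an arbitrary linear estimator we extract a triangular family of such combinations. Its determinants bound the eigenvalues of the covariance of the estimator from below.

Finally, we pass to nonlinear estimators by means of Gaussian priors, as in [1, 3, 6]. These priors depend on the design and need not be stationary, so a separate argument is required to make them concentrate on $Q_T$.

## 2. Main results

Capital letters denote Fourier transforms, $Z(\omega)=\int e^{-2\pi i\omega t}z(t)\,dt$. Suppose that $f=a*b$ and $g=h*b$ are real functions, and put

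$$F=AB,\qquad G=HB,\qquad p=|F|^2,\qquad q=|G|^2 .$$

A function $w$ is *completely monotone* on $(W,\infty)$ if $(-1)^lw^{(l)}\ge0$ there for all $l\ge0$. By Bernstein's theorem, this holds exactly when $w(\omega)=\int_{[0,\infty)}e^{-s\omega}\,d\nu(s)$, $\omega>W$, for a positive measure $\nu$. Products and convergent sums of such functions are completely monotone.

Our assumptions are as follows.

(i) $F$ and $G$ are continuous, square integrable and nowhere zero, and $q$ is strictly decreasing on $[0,\infty)$.

(ii) For every $\tau\in(0,q(0))$, the function $p/(\tau-q)$ is completely monotone on $\{\omega>0:q(\omega)<\tau\}$.

(iii) $R$ is even, continuous, integrable, and completely monotone on $(0,\infty)$. The case $R=0$ is included.

Fix $\Delta>0$ and write $\omega_m=\omega+m/\Delta$, $m\in\mathbb Z$. Define

$$N(\omega)=\Delta+\sum_mR(\omega_m),\qquad D(\omega,\tau)=\sum_m\frac{p(\omega_m)}{q(\omega_m)-\tau}. \tag{2.1}$$

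We use $D$ only when $q(\omega_m)<\tau<q(\omega)$ for all $m\ne0$. It is then strictly increasing in $\tau$ and tends to infinity as $\tau\uparrow q(\omega)$.

Let $\mu_0$ be the smallest $\mu\ge q^{1/2}(1/(2\Delta))$ such that $D(\omega,\tau)>0$ whenever $\mu^2<\tau<q(\omega)$. For $\mu>\mu_0$ put

$$\kappa_\mu^2(\omega)=\sup_{\mu^2<\tau<q(\omega)}\frac{1-\mu^2/\tau}{D(\omega,\tau)}, \tag{2.2}$$

with $\kappa_\mu(\omega)=0$ if $q(\omega)\le\mu^2$. Set

$$\Lambda(\mu)=P_0\mu^2+\varepsilon^2\int_{-1/(2\Delta)}^{1/(2\Delta)}\kappa_\mu^2(\omega)N(\omega)\,d\omega,\qquad \Lambda=\inf_{\mu>\mu_0}\Lambda(\mu). \tag{2.3}$$

If $q(\omega)>\mu^2$, the ratio in (2.2) vanishes at both ends of the interval. Let $\tau_\mu(\omega)$ be its smallest maximizer. Define a real kernel $k_\mu$ by

$$K_\mu(\omega_m)=\kappa_\mu^2(\omega)\,\frac{G(\omega_m)\overline{F(\omega_m)}}{q(\omega_m)-\tau_\mu(\omega)},\qquad |\omega|\le\frac1{2\Delta},\quad m\in\mathbb Z, \tag{2.4}$$

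where the right-hand side is zero if $q(\omega)\le\mu^2$.

*Theorem 1.* Assume (i)–(iii), and fix any $\varepsilon,P_0,\Delta>0$.

(a) Every family of non-random designs $X_T$ with $\limsup_{T\to\infty}|X_T|/(2T)\le1/\Delta$ satisfies

$$\liminf_{T\to\infty}\ \inf_{u^*}\rho_T(u^*,X_T)\ge\Lambda ,$$

where the infimum is over all estimators.

(b) Let $X_T=\{j\Delta:|j\Delta|\le T+T^{1/2}\}$. For every $\mu>\mu_0$, the estimator $u^*_\mu(t)=\Delta\sum_ik_\mu(t-t_i)y_i$ satisfies

$$\limsup_{T\to\infty}\rho_T(u_\mu^*,X_T)\le\Lambda(\mu).$$

Consequently the minimax risk on the grid tends to $\Lambda$.

For linear estimators of periodic functions no limit is needed. In the *periodic problem* with period $L$, the function $z$ is defined on the circle $\mathbb R/L\mathbb Z$ and $\|z\|^2\le P_0L$. The kernel $f$ is replaced by

$$f_L(t)=L^{-1}\sum_jF(j/L)e^{2\pi ijt/L},$$

and likewise for $g$ and for the correlation function of $\xi$. The squared error is averaged over the circle.

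*Theorem 2.* Assume (i)–(iii). For all $n\ge1$ and $L,\varepsilon,P_0>0$, the design $t_i=iL/n$ has the smallest linear minimax risk among all $n$-point designs in the periodic problem.

*Corollary.* Let $y_i=x(t_i)+\varepsilon\eta_i$, where $x$ has period 1 and its Fourier coefficients satisfy $\sum_j|j|^{2\beta}|x_j|^2\le P_0$. Let $\zeta$ be an integer with $0\le\zeta<\beta-1/2$. For every $n$ and $\varepsilon>0$, the equidistant design minimizes the linear minimax $L_2$-risk of estimating the derivative $x^{(\zeta)}$.

*Remark.* If the aliases $m\ne0$ are deleted from $D$ and from (2.4), then $\tau_\mu=\mu|G|$ and we recover Ermakov's filter $A^{-1}H(1-\mu|HB|^{-1})_+$. As with that filter, the noise affects (2.4) only through the choice of $\mu$.

*Example 1.* Assumption (ii) holds if $p$ and $q$ are completely monotone on $(0,\infty)$, because $p/(\tau-q)=\sum_{l\ge0}pq^l\tau^{-l-1}$. Thus we may take

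$$B=(c+|\omega|)^{-\beta},\qquad H=(c+|\omega|)^{\zeta},\qquad A=(c+|\omega|)^{-\gamma}e^{-d|\omega|^\alpha},$$

with $c>0$, $\beta>1/2$, $\zeta<\beta-1/2$, $\gamma,d\ge0$ and $0<\alpha\le1$.

*Example 2.* Take the Sobolev class of [1], $B=(1+|\omega|^{2\beta})^{-1/2}$ with $\beta>1/2$, and let $H=1$. For $\tau=q(W)$ and $\omega>W$,

$$\frac{p}{\tau-q}=\frac{|A|^2}{\tau\,\omega^{2\beta}}\sum_{l\ge0}(W/\omega)^{2\beta l}.$$

So (ii) holds whenever $\omega^{-2\beta}|A(\omega)|^2$ is completely monotone. This covers $A=1$ and the Lorentzian kernel $A=e^{-d|\omega|}$.

It also covers a convolution of at most $2\beta$ one-sided exponential kernels, since $\omega^{-1}(1+d^2\omega^2)^{-1}$ is the Laplace transform of $1-\cos(s/d)\ge0$. In particular, the Laplace kernel is allowed for $\beta\ge1$.

*Example 3.* Ordinary monotonicity cannot replace (ii) in theorem 2. Let $L=1$, $n=2$ and $R=0$. Suppose that $p(j)=1$ for $|j|\le2$, that $q(0)=1$, and that all other values at the integers vanish.

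For the design $(0,1/2)$, symmetry shows that a best linear estimator has the form $\lambda(y_1+y_2)/2$. Its maximal squared bias is $P_0((1-\lambda)^2+2\lambda^2)$, and the optimal $\lambda$ is positive. For the design $(0,1/4)$, the same estimator has the same variance and maximal squared bias $P_0((1-\lambda)^2+\lambda^2)$. This strict advantage survives a small perturbation that makes $p$ and $q$ positive and strictly decreasing.

## 3. Proof of theorems

Lemma 1 gives the upper bounds. Lemmas 2 and 3 give the lower bound in theorem 2. Lemmas 4 and 5 lead from it to theorem 1(a). For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The letter $C$ denotes constants.

We begin with some consequences of the assumptions. A non-zero completely monotone function is positive, non-increasing and log-convex. Since $q\to0$ at infinity, it follows that each of $p,q,R$ has a bounded integrable majorant that is non-increasing in $|\omega|$. It also follows that $\log p$ is uniformly continuous, and so is $\log R$ unless $R=0$.

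Using the majorant, we can approximate $F$ by smooth compactly supported functions with dominated tails. This reduces the following two facts to the case of a Schwartz function, where they follow by truncation and by Poisson summation.

(A) The quantity $\sup_\omega\sum_m|F-F_1|^2(\omega_m)$ can be made arbitrarily small with a smooth compactly supported $f_1$.

(B) As $L\to\infty$, $f_L\mathbf 1_{(-L/2,L/2)}\to f$ in $L_2(\mathbb R)$. The same holds for the kernels with transforms $G$ and $R^{1/2}$.

*Lemma 1.* Let $(F_m)$ and $(G_m)$ be square summable, with $F_0\ne0$ and $|G_m|\le\mu<|G_0|$ for $m\ne0$, where $\mu>0$. Suppose that

$$D(\tau)=\sum_m\frac{|F_m|^2}{|G_m|^2-\tau}>0\qquad\text{for }\mu^2<\tau<|G_0|^2,$$

and let $\kappa^2$ be the supremum of $(1-\mu^2/\tau)/D(\tau)$ on this interval. Then $\kappa\le|G_0|^2/(\mu|F_0|)$. There is a sequence $(K_m)$ of $\ell_2$-norm at most $\kappa$ such that the operator

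$$(Ev)_m=G_mv_m-K_m\sum_lF_lv_l$$

has norm at most $\mu$. If the supremum is attained at $\tau$, one may take $K_m=\kappa^2G_m\overline{F_m}/(|G_m|^2-\tau)$.

*Proof.* Since $D'\ge|F_0|^2/|G_0|^4$, we have $D(\tau)\ge(\tau-\mu^2)|F_0|^2/|G_0|^4$. This bounds $\kappa$.

Suppose that the supremum is attained at $\tau$. Put $s=\mu^2/\tau$ and $w_m=\overline{F_m}/(|G_m|^2-\tau)$, and write $Gw=(G_mw_m)$. Then

$$\sum_mF_mw_m=D,\qquad\|w\|^2=D',\qquad\|Gw\|^2=D+\tau D'.$$

Stationarity gives $\tau D'=sD/(1-s)$, so $\|Gw\|^2=D/(1-s)=\kappa^{-2}$. For $K=\kappa^2Gw$ we obtain $\|K\|=\kappa$, $Ew=sGw$ and $\|Ew\|^2=\mu^2\|w\|^2$.

Now let $\sum_mF_mv_m=0$. Then $Ev=Gv$, and

$$\langle Ev,Ew\rangle-\mu^2\langle v,w\rangle=s\sum_mF_mv_m=0.$$

For $\tau'\in(\mu^2,|G_0|^2)$, the Cauchy–Schwarz inequality and $D(\tau')>0$ give

$$|F_0v_0|^2\le\frac{|F_0|^2}{|G_0|^2-\tau'}\sum_{m\ne0}(\tau'-|G_m|^2)|v_m|^2 .$$

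This says that $\|Gv\|^2\le\tau'\|v\|^2$, so $\|Ev\|\le\mu\|v\|$. Every sequence is the sum of such a $v$ and a multiple of $w$. Hence $\|E\|\le\mu$.

If the supremum is not attained, replace $\mu$ by $\mu'\in(\mu,|G_0|)$. The new supremum is attained and is at most $\kappa^2$. Take a weak limit of the resulting sequences as $\mu'\downarrow\mu$. □

*Proof of theorem 1(b).* First use the whole grid $\Delta\mathbb Z$. In the $L_2$ sense,

$$\Delta\sum_j(f*z)(j\Delta)e^{-2\pi ij\Delta\omega}=\sum_mF(\omega_m)Z(\omega_m). \tag{3.1}$$

So the Fourier transform of $u-\mathsf E u_\mu^*$ at the points $\omega_m$ is obtained by applying the operator of lemma 1 to $(Z(\omega_m))_m$. If $q(\omega)\le\mu^2$, the operator is instead diagonal, with entries bounded by $\mu$. The bias therefore has norm at most $\mu\|z\|$.

For compactly supported $f_1$ and large $T$, the function $f_1*z$ vanishes at the grid points outside $X_T$. By (A), and by (3.1) applied to $f-f_1$, the omitted samples have $\ell_2$-norm $o(1)\|z\|$. Since $\kappa_\mu$ is bounded, omitting them changes the bias by $o(1)\|z\|$.

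By Plancherel's theorem, the integrated variance is at most

$$\varepsilon^2|X_T|\,\Delta\int_{-1/(2\Delta)}^{1/(2\Delta)}\kappa_\mu^2N_T\,d\omega,$$

where $N_T$ is a Fejér mean of the continuous periodic function $N$. Since $N_T\to N$ uniformly and $|X_T|\Delta/(2T)\to1$, the result follows. □

We now turn to the periodic problem. Put $e_j(t)=L^{-1/2}e^{2\pi ijt/L}$ and $p_j=p(j/L)$, and define $q_j,R_j$ in the same way. For a design $X$ let

$$\mathbf e_j=(e_j(t_i))_{i=1}^n,\qquad \hat c_j=\langle c,\mathbf e_j\rangle\quad(c\in\mathbb C^n).$$

Unitary Fourier multipliers applied to $z$ and $u$ remove the phases of $F$ and $G$ and preserve real functions. The sampling operator, the target operator and the noise covariance $\varepsilon^2\Sigma$ are then given by

$$Se_j=p_j^{1/2}\mathbf e_j,\qquad \mathcal Ge_j=q_j^{1/2}e_j,\qquad\langle\Sigma c,c\rangle=\|c\|^2+\sum_jR_j|\hat c_j|^2 .$$

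A linear estimator $Ky$ has risk

$$P_0\|\mathcal G-KS\|^2+\varepsilon^2L^{-1}\operatorname{tr}K\Sigma K^*. \tag{3.2}$$

We may allow complex $K$, since complexification preserves (3.2) and taking the real part does not increase it.

*Lemma 2.* Let $J=\{j_-,\dots,j_+\}$ be an interval of at most $n$ integers, and let $k\in J$. Suppose that $c\in\mathbb C^n$ satisfies $\hat c_j=\delta_{jk}$ for $j\in J$. Let $w$ be completely monotone on an open half-line containing $(j_++1)/L$, with $w(\infty)=0$. Then

$$\sum_{j>j_+}w(j/L)|\hat c_j|^2\ge\sum_{m\ge1}w((k+mn)/L).$$

The mirror inequality holds for $j<j_-$.

*Proof.* We can write $\hat c_{k+l}=\sum_{i=1}^nd_i\zeta_i^l$ with $|\zeta_i|=1$. For $0<r<1$ consider the Blaschke product

$$\Theta(v)=\prod_{i=1}^n\frac{v-r^{1/2}\zeta_i}{1-r^{1/2}\overline{\zeta_i}\,v}=\sum_{l\ge0}\theta_lv^l.$$

It satisfies $|\theta_0|^2=r^n$ and $\sum_l|\theta_l|^2=1$. Moreover,

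$$0=\sum_id_i\Theta(r^{1/2}\zeta_i)=\theta_0+\sum_{l\ge1}\theta_lr^{l/2}\hat c_{k+l}.$$

By the Cauchy–Schwarz inequality, $\sum_{l\ge1}r^l|\hat c_{k+l}|^2\ge r^n/(1-r^n)$. The coefficients $\hat c_j$ with $k<j\le j_+$ vanish, so

$$\sum_{j>j_+}r^j|\hat c_j|^2\ge\sum_{m\ge1}r^{k+mn}.$$

All exponents here exceed $j_+$. For $j>j_+$, Bernstein's theorem gives $w(j/L)=\int_{(0,1)}r^j\,d\nu(r)$ with $\nu\ge0$. Integrate against $\nu$. Replacing $\zeta_i$ by $\overline{\zeta_i}$ gives the mirror inequality. □

Put $J_\tau=\{j:q_j>\tau\}$. For $\tau>0$ this is a finite symmetric interval, possibly empty. Let $D_k(\tau)$, $N_k$ and $\kappa_k^2$ denote the expressions (2.1) and (2.2) with $\omega=k/L$ and with $L/n$ in place of $\Delta$.

*Lemma 3.* Let $X$ be any $n$-point design, and suppose that $\|\mathcal G-KS\|\le\mu$. Then $|J_{\mu^2}|\le n$, and $D_k(\tau)>0$ whenever $\mu^2<\tau<q_k$. Furthermore,

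$$\operatorname{tr}K\Sigma K^*\ge\sum_{k\in J_{\mu^2}}N_k\kappa_k^2. \tag{3.3}$$

*Proof.* Since $\mathcal G$ has infinite rank, $\mu>0$. Fix $\tau>\mu^2$ different from all $q_j$. Let $\phi=\sum_j\phi_je_j$ and $c=K^*\phi$. Then $\|\mathcal G\phi-S^*c\|\le\mu\|\phi\|$. Completing squares in $\tau\|\phi\|^2-\|\mathcal G\phi-S^*c\|^2$, we find

$$(\tau-\mu^2)\|\phi\|^2\le\sum_j(\tau-q_j)\Big|\phi_j+\frac{(p_jq_j)^{1/2}}{\tau-q_j}\hat c_j\Big|^2+\tau\sum_j\frac{p_j|\hat c_j|^2}{q_j-\tau}. \tag{3.4}$$

Let $\mathcal V$ be the space of those $\phi$ for which

$$\phi_j=-\frac{(p_jq_j)^{1/2}}{\tau-q_j}\hat c_j\qquad\text{for all }j\notin J_\tau. \tag{3.5}$$

We have $\dim\mathcal V\ge|J_\tau|$. Indeed, regard $c$ and $(\phi_j)_{j\in J_\tau}$ as $n+|J_\tau|$ unknowns. Formula (3.5) defines the remaining coordinates, which are square summable, and the requirement $c=K^*\phi$ consists of $n$ linear equations.

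On $\mathcal V$ the first sum in (3.4) is non-positive. Therefore

$$(1-\mu^2/\tau)\|\phi\|^2\le\sum_{j\in J_\tau}\frac{p_j|\hat c_j|^2}{q_j-\tau}-\sum_{j\notin J_\tau}\frac{p_j|\hat c_j|^2}{\tau-q_j}. \tag{3.6}$$

It follows that the map $\phi\mapsto(\hat c_j)_{j\in J_\tau}$ is injective on $\mathcal V$, and hence bijective. It factors through $\mathbb C^n$, so $|J_\tau|\le n$. Taking $\tau$ close to $\mu^2$ gives $|J_{\mu^2}|\le n$.

Given $k\in J_\tau$, choose $\phi\in\mathcal V$ with $\hat c_j=\delta_{jk}$ on $J_\tau$. By (ii), lemma 2 applies to both tails of the last sum in (3.6). Hence

$$0<(1-\mu^2/\tau)\|\phi\|^2\le D_k(\tau). \tag{3.7}$$

By monotonicity, $D_k$ is also positive at the excluded values of $\tau$.

Now choose a separate value $\tau_k\in(\mu^2,q_k)$, different from all $q_j$, for each $k\in J_{\mu^2}$. The construction gives vectors $\phi^k$ and $c^k=K^*\phi^k$ with

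$$\hat c^{\,k}_j=\delta_{jk}\quad(|j|\le|k|),\qquad\|\phi^k\|^{-2}\ge\gamma_k:=\frac{1-\mu^2/\tau_k}{D_k(\tau_k)}. \tag{3.8}$$

Order the integers as $0,1,-1,2,-2,\dots$. Let $c$ be the sum of $c^k$ and any linear combination of later vectors $c^l$. By (3.8), $\hat c_j=\delta_{jk}$ on the initial segment that ends at $k$. This segment is an interval of at most $n$ integers containing zero. Also $1=|\hat c_k|^2\le\|c\|^2n/L$. Lemma 2 with $w=R$ now gives

$$\langle\Sigma c,c\rangle\ge L/n+\sum_mR_{k+mn}=N_k. \tag{3.9}$$

Take any $I\subset J_{\mu^2}$, and let $\Phi$ have the columns $\phi^k$, $k\in I$. Then $\Phi^*K\Sigma K^*\Phi$ is the Gram matrix of the vectors $c^k$ in the inner product defined by $\Sigma$. Its determinant is the product of the squared distances from each vector to the span of the later ones.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $K\Sigma K^*$. By (3.9), eigenvalue interlacing and Hadamard's inequality,

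$$\prod_{k\in I}N_k\le\det(\Phi^*K\Sigma K^*\Phi)\le\lambda_1\cdots\lambda_{|I|}\det(\Phi^*\Phi)\le\lambda_1\cdots\lambda_{|I|}\prod_{k\in I}\gamma_k^{-1}.$$

Thus, for each $l\le|J_{\mu^2}|$, the product of the $l$ largest numbers $N_k\gamma_k$ is at most $\lambda_1\cdots\lambda_l$. For non-increasing non-negative sequences, domination of all partial products implies domination of all partial sums [16, chapter II]. Hence $\sum_kN_k\gamma_k\le\operatorname{tr}K\Sigma K^*$. Taking the supremum over each $\tau_k$ proves (3.3). □

*Proof of theorem 2.* Take any $X$ and $K$, and put $\mu=\|\mathcal G-KS\|$. By lemma 3, each residue class modulo $n$ contains at most one $k\in J_{\mu^2}$, and lemma 1 applies to each class that contains one. Let $K_j$ be the resulting coefficients, with $K_j=0$ on the other classes.

On the equidistant design use the estimator $(L/n)\sum_jK_j\hat y_je_j$. The statistic $(L/n)\hat y_j$ has mean $\sum_{l\equiv j}p_l^{1/2}z_l$ and variance $\varepsilon^2N_j$. So the bias operator is a direct sum over residue classes and has norm at most $\mu$. The total variance is at most $\varepsilon^2\sum_{k\in J_{\mu^2}}N_k\kappa_k^2$. By (3.3), neither term of (3.2) has increased. □

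*Proof of the corollary.* Up to a constant factor, the loss is $\sum_j|j|^{2\zeta}|x^*_j-x_j|^2$. Replace $|j|$ by $|j|+\delta$ in both the loss and the class. Example 1 covers the modified problem.

A linear estimator with original risk $\rho$ has modified risk at most $\rho+o(1)$ as $\delta\to0$. For $\zeta>0$ we estimate $x_0$ by $y_1$, which has bounded risk and weight $\delta^{2\zeta}\to0$. Theorem 2 gives equidistant linear estimators with the same bound. Their variances are bounded, so a subsequence converges weakly.

Each $x$ with $\sum_j|j|^{2\beta}|x_j|^2<P_0$ lies in the modified class for small $\delta$. By Fatou's lemma, the limit estimator has original risk at most $\rho$ at every such $x$. Continuity extends this to the whole class. □

The next lemma shows that the lower bound is unaffected by a part of the bias that is small on average, even if that part has large operator norm.

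*Lemma 4.* Consider periodic problems with $L\to\infty$ and $\limsup n/L\le1/\Delta$. Suppose that $\mathcal G-KS=E_0+E_1$, where $\|E_1\|_2^2=o(L)$. Then

$$\liminf\big\{P_0\|E_0\|^2+\varepsilon^2L^{-1}\operatorname{tr}K\Sigma K^*\big\}\ge\Lambda. \tag{3.10}$$

*Proof.* We may pass to a subsequence on which the expression in (3.10) converges to a finite limit and $\|E_0\|\to\mu_*$.

*The case $E_1=0$.* Add unused points so that $n/L\to1/\Delta$. For any $\mu>\mu_*$, lemma 3 applies when $L$ is large. The bound $|J_{\mu^2}|\le n$ gives $q(1/(2\Delta))\le\mu^2$.

Let $\mu^2<\tau<q(\omega)$ and $k=\lfloor\omega L\rfloor$. Dominated convergence gives $D_k(\tau)\to D(\omega,\tau)$ and $N_k\to N(\omega)$. Thus $D(\omega,\tau)\ge0$ on this range, and strict monotonicity makes it positive. So $\mu\ge\mu_0$ for every $\mu>\mu_*$, that is, $\mu_*\ge\mu_0$.

Also $\liminf\kappa_k^2\ge\kappa_\mu^2(\omega)$. By (3.3) and Fatou's lemma, the limit in (3.10) is at least $\Lambda(\mu)-P_0(\mu^2-\mu_*^2)$. Let $\mu\downarrow\mu_*$.

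*The general case.* We first confine the effect of $E_1$ to a set of length $o(L)$, and then add sample points there.

Let $U$ be multiplication by $e^{2\pi it/L}$ on the circle, and let $V$ be the corresponding diagonal operator on the samples. Define $C_le_j=(p_j/p_{j+l})^{1/2}e_j$. Then $V^lS=SU^lC_l$, so the estimator $K^{(l)}=U^{-l}KV^l$ satisfies

$$\mathcal G-K^{(l)}S=U^{-l}(E_0+E_1)U^lC_l+(\mathcal G-U^{-l}\mathcal GU^lC_l).$$

Fix $\delta\in(0,1)$. By uniform continuity there is $\theta>0$, independent of $L$, such that for $|l|\le\theta L$

$$\|C_l\|\le1+\delta,\qquad\|\mathcal G-U^{-l}\mathcal GU^lC_l\|\le\delta,\qquad V^l\Sigma V^{-l}\le(1+\delta)\Sigma.$$

Put $m=\lfloor\theta L\rfloor$, $\alpha_l=(m-|l|)_+/m^2$ and $\bar K=\sum_l\alpha_lK^{(l)}$. The weights sum to one. By convexity,

$$\operatorname{tr}\bar K\Sigma\bar K^*\le(1+\delta)\operatorname{tr}K\Sigma K^*.$$

Moreover, $\mathcal G-\bar KS=\bar E_0+\bar E_1$, where

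$$\|\bar E_0\|\le\|E_0\|+C\delta,\qquad\bar E_1=\sum_l\alpha_lU^{-l}E_1U^lC_l .$$

Divide the circle into $m$ equal arcs $I_\nu$, with indicators $\mathbf 1_\nu$. On $I_\nu\times I_{\nu'}$ the normalized Fejér kernel $\sum_l\alpha_le^{2\pi il(t-s)/L}$ lies between $0$ and $C(1+|\nu-\nu'|)^{-2}$, where the distance is cyclic. Schur's test gives a form of Gallagher's inequality [15]:

$$\sum_l\alpha_l|\langle U^l\phi,\psi\rangle|^2\le C\sum_\nu\Big(\int_{I_\nu}|\phi\psi|\Big)^2\le C\sum_\nu\|\mathbf 1_\nu\phi\|^2\|\mathbf 1_\nu\psi\|^2 .$$

Sum this over $\psi=E_1e_j$ and use convexity. With an absolute constant $C$, we obtain

$$\|\bar E_1^*\phi\|^2\le C\sum_\nu\|\mathbf 1_\nu\phi\|^2\,\|\mathbf 1_\nu E_1\|_2^2 .$$

Let $\Omega$ be the union of the arcs with $\|\mathbf 1_\nu E_1\|_2>\delta$. There are $o(L)$ such arcs, each of bounded length, and

$$\|\mathbf 1_{\Omega^c}(\mathcal G-\bar KS)\|\le\|E_0\|+C\delta. \tag{3.11}$$

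Next choose a smooth compactly supported kernel $k^0$ with $\sup|q^{1/2}-K^0p^{1/2}|\le\delta$. This is possible because $q$ vanishes at infinity, $p$ is positive, continuous and bounded, and the transforms of such kernels are dense in $C_0(\mathbb R)$.

On an auxiliary equidistant grid of step $\Delta'$ consider the estimator $\Delta'\sum_ik^0_L(t-t_i')y'_i$. On each residue class its bias operator has the entries

$$q_j^{1/2}\delta_{jj'}-K^0(j/L)\,p_{j'}^{1/2}.$$

The diagonal part has norm at most $\delta$. Every off-diagonal entry involves a frequency of modulus at least $1/(2\Delta')$. By the majorants for $p$ and $|K^0|^2$, the Hilbert–Schmidt norm of the off-diagonal part tends to zero with $\Delta'$, uniformly in $L$ and in the class. We can therefore make the bias norm at most $2\delta$ with $\Delta'$ bounded away from zero as $L\to\infty$.

Use this estimator on $\Omega$ and use $\bar K$ on $\Omega^c$. Since $k^0$ has compact support, only $o(L)$ auxiliary points are needed. The pointwise variance on $\Omega$ is bounded, so $\Omega$ contributes $o(L)$ to the total variance. By (3.11), the combined estimator has bias norm at most $\|E_0\|+C\delta$. Apply the first case to it, and let $\delta\to0$. □

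Let $\mathcal B(\Gamma)$ be the Bayes risk in the periodic problem for the unnormalized loss $\|u^*-u\|^2$, when $z$ is a real centred Gaussian element with covariance operator $\Gamma$.

*Lemma 5.* Let $L\to\infty$ and $\limsup n/L\le1/\Delta$. Let $d=o(L)$ be positive integers, and put $M=P_0L/d$. There are operators $\Gamma\ge0$ with

$$\|\Gamma\|\le M,\qquad \operatorname{tr}\Gamma\le P_0L,\qquad \mathcal B(\Gamma)\ge(\Lambda-o(1))L.$$

*Proof.* The Bayes estimator is linear. Writing $E=\mathcal G-KS$, we have

$$\mathcal B(\Gamma)=\min_K\{\operatorname{tr}E\Gamma E^*+\varepsilon^2\operatorname{tr}K\Sigma K^*\}\le q(0)P_0L .$$

The minimum may be restricted to the weakly compact ball $\varepsilon^2\|K\|_2^2\le q(0)P_0L$. The expression in braces is convex and weakly lower semicontinuous in $K$. It is affine and trace-norm continuous in $\Gamma$, which ranges over a convex set. Under these conditions, Sion's theorem [17] permits the interchange of $\sup_\Gamma$ and $\min_K$.

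The supremum of $\operatorname{tr}E\Gamma E^*$ over the admissible $\Gamma$ is $M\sum_{i\le d}s_i^2$, where $s_1\ge s_2\ge\dots$ are the singular values of $E$. So for some $K$

$$\sup_\Gamma\mathcal B(\Gamma)=M\sum_{i\le d}s_i^2+\varepsilon^2\operatorname{tr}K\Sigma K^*.$$

Let $E_1$ consist of the first $d$ terms of the singular value decomposition of $E$, and put $E_0=E-E_1$. Then

$$\|E_1\|_2^2\le q(0)d=o(L),\qquad P_0L\|E_0\|^2\le M\sum_{i\le d}s_i^2.$$

Lemma 4 completes the proof. □

*Proof of theorem 1(a).* By averaging, choose $T'\in[T-T^{1/2},T]$ so that only $O(T^{3/4})$ design points lie within distance $T^{1/4}$ of $\pm T'$. Put $I=(-T',T')$ and $L=2T'$. We take $z$ supported in $I$ and count only the loss on $I$.

Write $\xi(t)=\int v(t-s)\,dW(s)$, where $W$ is a Wiener process and $v$ has Fourier transform $R^{1/2}$. Reveal the increments of $W$ outside $I$ to the statistician. This can only decrease the Bayes risk.

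We compare this problem with the periodic one whose design consists of the points of $X_T$ in $I$. From now on the phases of $F$ and $G$ are retained. Let $S^\circ$ and $S_v^\circ$ map a function on $I$ to the samples on $X_T$ of its convolutions with $f$ and $v$. Let $\mathcal G^\circ$ be convolution with $g$, restricted to $I$. Let $S,S_v,\mathcal G$ be the periodic counterparts, with zero rows for design points outside $I$.

By (B), corresponding rows of these kernels differ by $o(1)$ in $L_2(I)$, uniformly over points farther than $T^{1/4}$ from $\pm T'$. All rows have bounded norm. Hence

$$\|S^\circ-S\|_2+\|S_v^\circ-S_v\|_2+\|\mathcal G^\circ-\mathcal G\|_2\le\delta_LL^{1/2},\qquad\delta_L\to0. \tag{3.12}$$

Choose $d$ in lemma 5 so that $M\to\infty$, $M\delta_L\to0$ and $M=o(L)$, and take the corresponding $\Gamma$. Put

$$Y=(\varepsilon^{-1}S\Gamma^{1/2},\,S_v),\qquad Z=(\mathcal G\Gamma^{1/2},\,0).$$

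In the periodic Bayes problem one observes $Yw+\eta$ and estimates $Zw$, where $w$ is a pair of independent white noises on $I$. Therefore

$$\mathcal B(\Gamma)=\operatorname{tr}Z\Pi Z^*,\qquad\Pi=(1+Y^*Y)^{-1}.$$

The same formula with $Y^\circ,Z^\circ,\Pi^\circ$ gives the Bayes risk $\mathcal B^\circ(\Gamma)$ on the line. We have

$$\Pi-\Pi^\circ=\Pi\big[(Y^\circ-Y)^*Y^\circ+Y^*(Y^\circ-Y)\big]\Pi^\circ .$$

Since $\|Y\Pi\|$ and $\|Y^\circ\Pi^\circ\|$ are at most $1/2$, this gives $\|\Pi-\Pi^\circ\|_2\le\|Y-Y^\circ\|_2$. No bound on $\|Y\|$ is used, so the design may contain arbitrary clusters.

Further, $\|Z\|\le CM^{1/2}$, and both $\|Z\|_2$ and $\|Z^\circ\|_2$ are at most $CL^{1/2}$. By (3.12),

$$|\mathcal B^\circ(\Gamma)-\mathcal B(\Gamma)|\le\|Z-Z^\circ\|_2(\|Z\|_2+\|Z^\circ\|_2)+\|Z\|\,\|Z\|_2\|Y-Y^\circ\|_2\le CM\delta_LL=o(L).$$

Finally fix $\delta\in(0,1)$, and use the prior with covariance $(1-\delta)\Gamma$. The average risk of each linear estimator is at least $1-\delta$ times its previous value. So the new Bayes risk is at least $(1-\delta)(\Lambda-o(1))L$. By Chebyshev's inequality,

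$$\mathsf P(\|z\|^2\ge2P_0T)\le\frac{2\operatorname{tr}\Gamma^2}{(\delta P_0L)^2}\le\frac{2M}{\delta^2P_0L}\to0 .$$

Any estimator can be projected onto the ball $\|u^*\|^2\le2q(0)P_0T$ without increasing its risk on $Q_T$. Its loss then has second moment $O(L^2)$ under the prior. By the Cauchy–Schwarz inequality, the event $\|z\|^2\ge2P_0T$ contributes $o(L)$ to its average risk. Thus, uniformly over estimators,

$$2T\rho_T(u^*,X_T)\ge(1-\delta)\Lambda L-o(L).$$

Since $L/(2T)\to1$ and $\delta$ is arbitrary, the theorem follows. □

## 4. Discussion

Under (i)–(iii), formula (2.3) gives the limiting accuracy obtainable from a fixed number of measurements per unit time placed in advance. No irregular, clustered or multi-coset arrangement improves it, even with a nonlinear estimator. The optimal design does not depend on the kernels, the ellipsoid or the noise. In the periodic problem the proof shows more: every linear estimator on any design is matched by one on the equidistant design in maximal bias and in total variance simultaneously.

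The assumptions impose real limits. Example 3 shows that some condition beyond monotonicity is needed in theorem 2, but we do not claim that (ii) is necessary. It excludes a Gaussian kernel $a$, for which we leave the question open. The monotonicity of $q$ excludes $H(\omega)=2\pi i\omega$ with bounded $B$, so ordinary derivatives are treated only in the periodic setting of the corollary. The independent errors $\eta_i$ are used in the passage from the circle to the line, and theorem 1 does not cover purely correlated noise.

The restriction to non-random designs allows the prior to depend on the points. A random shift of the grid replaces the norm of the bias operator in lemma 1 by the largest norm of its columns. One should therefore not expect $\Lambda$ to remain a lower bound for randomized or sequential sampling.

## References

[1] Ermakov M S 1992 Minimax estimation in a deconvolution problem *J. Phys. A: Math. Gen.* **25** 1273–82

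[2] Golubev G K 1984 *Probl. Peredachi Inform.* **20** (1) 56–64

[3] Pinsker M S 1980 *Probl. Inform. Transm.* **16** 120–33

[4] Nussbaum M 1985 *Ann. Stat.* **13** 984–97

[5] Speckman P 1985 *Ann. Stat.* **13** 970–83

[6] Juditsky A and Nemirovski A 2018 *Ann. Stat.* **46** 1603–29

[7] DeVore R, Nowak R D, Parhi R, Petrova G and Siegel J W 2025 Optimal recovery meets minimax estimation, arXiv:2502.17671

[8] Golubev G K and Krymova E A 2013 *Probl. Inform. Transm.* **49** 127–48

[9] Zaytsev A and Burnaev E 2016 Minimax error of interpolation and optimal design of experiments for variable fidelity data, arXiv:1610.06731

[10] Zhensykbaev A A 1981 *Russ. Math. Surv.* **36** (4) 121–80

[11] Nguyen Thi Thieu Hoa 1987 *Math. USSR-Sb.* **58** 101–17

[12] Oskolkov K I 1979 *Dokl. Akad. Nauk SSSR* **249** 49–52

[13] Andersson J-E and Bojanov B D 1984 *Numer. Math.* **44** 301–8

[14] Cohn H and Kumar A 2007 *J. Am. Math. Soc.* **20** 99–148

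[15] Gallagher P X 1970 *Invent. Math.* **11** 329–39

[16] Bhatia R 1997 *Matrix Analysis* (New York: Springer)

[17] Sion M 1958 *Pacific J. Math.* **8** 171–6
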